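# Inferring a Tree from Partial Walks Is Hard to Approximate within an Almost Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a finite set of strings of colors, the tree inference from partial walks asks for an undirected edge-colored tree with the fewest edges in which every string can be traced, edges being allowed to repeat. Maruyama and Miyano proved that the problem is NP-complete for three colors, and MAXSNP-hard when the alphabet is unrestricted. We prove that for three colors it is NP-hard to approximate within a factor of $n^{c/\log\log n}$, where $n$ is the total length of the strings and $c>0$ is a constant. The reduction is deterministic and runs in polynomial time. Three colors are necessary unless P = NP. We obtain the same bound for the smallest common supertree of edge-colored trees, and for the smallest union of translates of given sets of integers. Assuming P ≠ NP, the latter result answers a question of Nicolas and Böcker in the negative.

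## 1. Introduction

Someone who moves along the edges of an undirected edge-colored graph sees a string of colors. Graph inference is the task of recovering a smallest graph that explains such strings. Aslam and Rivest [6] introduced it for a single string and solved it in polynomial time for graphs of maximum degree 2. Raghavan [17] showed that it is NP-complete for every larger degree bound.

Maruyama and Miyano [15] studied trees. They gave a linear-time algorithm for one string, and proved that the problem for a set of strings, the *tree inference from partial walks*, is NP-complete with three colors and solvable in linear time with two. They also showed, using an unbounded alphabet, that it is MAXSNP-hard. Their approximation algorithm, which builds on [19], guarantees a fraction of the optimal *compression*, that is, of the total length minus the number of edges. For the number of edges itself, we know of no lower bound beyond MAXSNP-hardness. That bound leaves room for a constant-factor approximation.

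We strengthen the NP-completeness theorem of [15] to an almost polynomial gap. With three colors, it is NP-hard to approximate the number of edges within $n^{c/\log\log n}$, where $n$ is the total length of the strings. Hence, unless P = NP, no polynomial-time algorithm achieves a constant ratio, a polylogarithmic ratio, or the ratio $2^{(\log n)^{1-\varepsilon}}$ for a fixed $\varepsilon>0$.

A closely related problem is to translate given finite sets of integers so that their union is as small as possible. Nicolas and Böcker [16] named it *minimum soapy union*. They proved it APX-hard and asked whether it has a constant-factor approximation in polynomial or pseudo-polynomial time. Our reduction passes through this problem and gives the same lower bound for it.

Translations naturally express linear conditions with fixed coefficients, whereas the tests of a general probabilistically checkable proof are nonlinear. Most of our work goes into a proof system that uses only such linear conditions, together with bounds on the number of distinct values. Several of its ingredients have earlier sources.

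- Recursive encoding and reading of low-degree polynomials follows Dinur, Fischer, Kindler, Raz and Safra [9].
- A doubly logarithmic number of levels was used by Dinur, Kindler, Raz and Safra [11], who obtained the factor $n^{c/\log\log n}$ for the closest vector problem, and by Dinur, Harsha and Kindler [10].
- Charging for the sizes of lists of values is as in Dinur and Safra [12].
- Dividing out a claimed value, and separating polynomials by a random evaluation, appear in Ben-Sasson, Goldberg, Kopparty and Saraf [7].

Section 2 fixes notation and states the known results that we use. Section 3 derives the main theorem from a gap theorem for what we call list systems. Sections 4 and 5 prepare the two parts of that gap theorem, and Section 6 proves it. Section 7 treats unions of translates and supertrees.

## 2. Preliminaries

A *partial walk* in an undirected edge-colored tree is a sequence of nodes in which consecutive nodes are adjacent. As in [15], nodes and edges may repeat. Its *trace* is the string of the colors of the edges traversed. A tree *realizes* a set $S$ of strings if each string of $S$ is the trace of a partial walk in it. We write $opt(S)$ for the least number of edges of such a tree.

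For a finite family $\mathcal A=(A_i)$ of nonempty finite subsets of an abelian group, let $\tau(\mathcal A)$ be the minimum of $|\bigcup_i(A_i+s_i)|$ over all choices of group elements $s_i$.

Logarithms are to base 2. The letter $q$ denotes a prime, $\mathbb F$ is the field with $q$ elements, and $\mathbb F^*=\mathbb F\setminus\{0\}$. Degree means total degree. Random choices are uniform. A *formula* is a conjunction of clauses, each with three literals on distinct variables.

**Fact 1** (the PCP theorem [4]). There is a constant $0<\beta<1$ for which it is NP-hard to distinguish satisfiable formulas from formulas in which every truth assignment falsifies at least a fraction $\beta$ of the clauses.

We call formulas of the second kind *far*. By repeating clauses, we may assume that the number $M$ of clauses exceeds any given constant.

**Fact 2** (walks on expanders [13, 18]). There is a constant $\kappa>0$ such that, given $M$ and $k$, one can construct in time $(M2^k)^{O(1)}$ a nonempty multiset of $k$-tuples over $\{1,\dots,M\}$ with the following property. For every set $B$ of at least $\beta M$ indices, at most a fraction $2^{1-\kappa k}$ of the tuples have fewer than $\beta k/2$ entries in $B$.

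**Fact 3** (the line-point test [14, Theorem 1.5], improving [5]). There is an integer $\lambda\ge1$ such that the following holds whenever $m\ge2$, $d\ge1$, $0<\varepsilon<1$ and $q>d(2/\varepsilon)^\lambda$. Let $g:\mathbb F^m\to\mathbb F$, and let each line $\ell$ of $\mathbb F^m$ carry a polynomial $P_\ell$ of degree at most $d$. Suppose that $P_\ell(x)=g(x)$ with probability at least $\varepsilon$, for a random line $\ell$ and a random point $x\in\ell$. Then some polynomial of degree at most $d$ agrees with $g$ on at least a fraction $\varepsilon/2$ of $\mathbb F^m$.

**Fact 4.** Polynomials over $\mathbb F$ in $m$ variables have the following standard properties.

1. (Schwartz–Zippel.) A nonzero polynomial of degree $d$ vanishes on at most a fraction $d/\min_l|S_l|$ of a product set $S_1\times\dots\times S_m$.
2. For $H\subseteq\mathbb F$, every function $H^m\to\mathbb F$ extends by interpolation to a polynomial of degree at most $m|H|$.
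3. (See [1].) Let $Z(T)=\prod_{a\in H}(T-a)$. A polynomial $E$ that vanishes on $H^m$ can be written as $\sum_lZ(X_l)G_l(X)$ with $\deg G_l\le\deg E-|H|$.

## 3. Inferring a tree from partial walks

We consider the optimization form of the problem.

**Instance:** A finite set $S$ of strings over $\{0,1,2\}$, of total length $n$.

**Problem:** Find a tree with $opt(S)$ edges that realizes $S$.

**Theorem 1.** There is a constant $c>0$ such that, given an instance $S$ and an integer $K'$, it is NP-hard to distinguish
$$opt(S)\le K'\qquad\text{from}\qquad opt(S)>n^{c/\log\log n}K'.$$
In particular, unless P = NP, the tree inference from partial walks with three colors has no polynomial-time approximation with ratio $n^{c/\log\log n}$.

The reduction starts from the following algebraic problem.

**Definition.** A *list system* of dimension $r$ over $\mathbb F$ has a nonempty finite set $\Omega$ of *tests* and a number $J$ of *classes*. Class $j$ consists of

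- a set $E_j$ of *cells*, each cell $e$ carrying a nonzero linear form $\phi_e$ on $\mathbb F^r$;
- a map $e_j:\Omega\to E_j$ whose fibers all have the same size;
- a map $c_j:\Omega\to\mathbb F$, and a positive integer $K_j$ called the *capacity*.

Cells of different classes are regarded as distinct. An *assignment* gives every test $\omega$ a vector $s_\omega\in\mathbb F^r$. For each $j$, the test then *writes* the value $\phi_e(s_\omega)+c_j(\omega)$ in the cell $e=e_j(\omega)$. The *list* $L(e)$ is the set of values written in $e$. The *cost* of the assignment is
$$\sum_{j=1}^J\frac1{K_j|E_j|}\sum_{e\in E_j}|L(e)|.$$
The *size* of the system is $q^r|\Omega|J\prod_jK_j$.

The linear form depends on the cell alone, and not on the test that writes in it. This restriction is what lets translations simulate assignments.

**Theorem 2.** There are a constant $\delta>0$ and a polynomial-time algorithm that, for sufficiently large $M$, turns a formula with $M$ clauses into a list system of size $M^{O(1)}$ with $r,J=O(\log\log M)$, such that:

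1. If the formula is satisfiable, some assignment has cost at most $J$.
2. If the formula is far, every assignment has cost at least $M^{\delta/\log\log M}$.

Theorem 2 is proved in Section 6. The next three lemmas carry its gap to a finite group, then to the integers, and then to trees.

**Lemma 1.** From a list system one can compute, in time polynomial in its size, a group $G=\mathbb Z_q^r\times\mathbb Z_P^2$ of polynomial order, a family $\mathcal B$ of nonempty subsets of $G$, and a positive integer $w$, such that
$$w\cdot cost/2\le\tau(\mathcal B)\le w\cdot cost,$$
where $cost$ is the minimum cost of an assignment.

*Proof.* Let $K=\prod_jK_j$. Make $K|\Omega|/(K_j|E_j|)$ copies of each cell of class $j$. This number is an integer, and there are at most $n_0=JK|\Omega|$ copies in all. Take a prime $P$ with $2qn_0\le P\le4qn_0$. Give each copy its own slope $\theta\in\mathbb Z_P$, and put $\ell_\theta=\{(a,\theta a):a\in\mathbb Z_P\}$.

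For a test $\omega$, let $B_\omega$ be the union of the *pieces*
$$\{x\in\mathbb F^r:\phi_e(x)=c_j(\omega)\}\times\ell_\theta,$$
over all classes $j$ and the slopes $\theta$ of all copies of $e=e_j(\omega)$. Each piece has $q^{r-1}P$ elements. Let $\mathcal B=(B_\omega)$ and $w=K|\Omega|q^{r-1}P$.

Translating $B_\omega$ by $(s_\omega,s'_\omega)$ turns the displayed piece into
$$\{x:\phi_e(x)=\phi_e(s_\omega)+c_j(\omega)\}\times(\ell_\theta+s'_\omega).$$
Thus its hyperplane records the value that $\omega$ writes in $e$ under the assignment $(s_\omega)$. The number of pairs consisting of a copy of a cell $e$ and a value in $L(e)$ is $K|\Omega|$ times the cost of this assignment. If every $s'_\omega$ is zero, such a pair determines the translated piece. This gives the upper bound.

For arbitrary translations, select one translated piece for each such pair. At most $qn_0\le P/2$ pieces are selected. Two of them with the same slope are disjoint. Two with different slopes share at most $q^{r-1}$ elements, since their lines meet in one point. So at least half of each selected piece lies in no other selected piece, which gives the lower bound. □

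**Lemma 2.** Let $G$ be a given product of $k$ nontrivial cyclic groups, and let $\mathcal B=(B_i)$ be a family of nonempty subsets of $G$. In time polynomial in $|G|$ and the number of sets, one can compute a family $\mathcal A$ of nonempty subsets of $\{0,\dots,|G|-1\}$ with
$$2^{-k}\tau(\mathcal B)\le\tau(\mathcal A)\le2^{k+1}\tau(\mathcal B),$$
where $\tau(\mathcal A)$ is taken in $\mathbb Z$.

*Proof.* For $a\in\mathbb Z$, let $\iota(a)\in G$ be the digit vector of $a\bmod|G|$ in the mixed radix given by the orders of the factors. Let $\Gamma=\{0,1\}^k\subseteq G$. Every carry in an addition is 0 or 1, so
$$\iota(a+s)\in\iota(a)+\iota(s)+\Gamma.$$
Put $A_i=\{a:0\le a<|G|,\ \iota(a)\in B_i\}$.

If $U\subseteq\mathbb Z$ contains every $A_i+s_i$, then $\iota(U)-\Gamma$ contains every $B_i+\iota(s_i)$. Conversely, suppose that $V\subseteq G$ contains every $B_i+\iota(s_i)$, where $0\le s_i<|G|$. Then every $A_i+s_i$ lies in $\{a:0\le a<2|G|,\ \iota(a)\in V+\Gamma\}$, which has at most $2^{k+1}|V|$ elements. □

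For $A\subseteq\{0,\dots,N-1\}$, define the string
$$x(A)=\prod_{a=0}^{N-1}(x_a\cdot20),\qquad x_a=\begin{cases}(10)^N(01)^N&\text{if }a\in A,\\ \text{the empty string}&\text{otherwise.}\end{cases}$$
The *comb* of $A$ is the following tree. Take a path colored $(20)^N$ and, for each $a\in A$, attach a path colored $(10)^N$ at the node reached after $2a$ edges. The string $x(A)$ is a trace in this comb.

**Lemma 3.** Let $\mathcal A=(A_i)$ be a family of nonempty subsets of $\{0,\dots,N-1\}$, and let $S$ be the set of the strings $x(A_i)$. Then
$$N\tau(\mathcal A)\le opt(S)\le6N\tau(\mathcal A).$$
Moreover, some tree with at most $6N\tau(\mathcal A)$ edges contains the combs of all the $A_i$.

*Proof.* Let $U=\bigcup_i(A_i+s_i)$ have $\tau(\mathcal A)$ elements. For every integer $a$ at distance less than $N$ from $U$, join nodes $v_a$ and $v_{a+1}$ by a path colored $20$. For every $a\in U$, attach a path colored $(10)^N$ at $v_a$. This forest has at most $4N|U|+2N|U|$ edges. Since $A_i$ is nonempty, the integers $s_i,\dots,s_i+N-1$ are all at distance less than $N$ from $U$. So the forest contains the comb of $A_i$, starting at $v_{s_i}$. Choose one node in each component and identify the chosen nodes. The result is the required tree.

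Conversely, let $T$ be any tree realizing $S$. Call its nodes even or odd according to their distance from a fixed root. Since $T$ has no cycle, we can give its nodes integer *heights* such that

- the two ends of an edge of color 0 or 1 have the same height, which we call the height of the edge;
- the odd end of an edge of color 2 is one higher than its even end.

Consider a partial walk with trace $x(A_i)$, starting at height $s$. All the factors $x_a$ and $20$ have even length. Hence the walk leaves a node of the same parity whenever it takes an edge of color 2. Thus either each $x_a$ is traced at height $s+a$, or each $x_a$ is traced at height $s-a$.

Let $a\in A_i$. While tracing $(10)^N$, the walk never returns along the edge it has just used, because consecutive colors differ. In a tree it therefore traverses $2N$ distinct edges.

Let $U'$ be the set of heights shared by at least $2N$ edges of colors 0 and 1. We have shown that $U'$ contains a translate of $A_i$ or of $-A_i$ for every $i$. So $U'\cup(-U')$ contains a translate of every $A_i$, and $T$ has at least $2N|U'|\ge N\tau(\mathcal A)$ edges. □

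*Proof of Theorem 1.* Apply Theorem 2 to a formula, and then Lemmas 1, 2 and 3 with $k=r+2$ and $N=|G|$. This takes polynomial time and yields a set $S$ with
$$2^{-r-3}Nw\cdot cost\le opt(S)\le6\cdot2^{r+3}Nw\cdot cost.$$
Put $K'=6\cdot2^{r+3}NwJ$. A satisfiable formula gives $opt(S)\le K'$. A far formula gives, for large $M$,
$$\frac{opt(S)}{K'}\ge\frac{M^{\delta/\log\log M}}{6\cdot4^{r+3}J}>M^{\delta/(2\log\log M)},$$
because the denominator is $(\log M)^{O(1)}$. Since $n\le M^{O(1)}$, the last expression is at least $n^{c/\log\log n}$ for a small enough constant $c>0$. Fact 1 completes the proof. □

## 4. Solving linear equations with few values

Linear equations are easy to solve, so the hardness of a list system has to come from counting distinct values. The next lemma supplies it.

**Lemma 4.** There is a constant $0<\sigma<1$ with the following property. Given a formula with $M$ clauses and a sufficiently large prime $q$, one can construct in time $(Mq)^{O(1)}$

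- a system of equations over $\mathbb F$, each of the form $z_{a_1}+z_{a_2}-z_{a_3}=\text{constant}$,
- a nonempty set $I$, and a variable $z_{\mu(\rho,i)}$ of the system for each $(\rho,i)\in\mathbb F\times I$,
- a positive integer $K\le q$,

such that:

1. If the formula is satisfiable, there is a solution with $|\{z_{\mu(\rho,i)}:i\in I\}|\le K$ for every $\rho$.
2. If the formula is far, then for every solution and all sets $V_\rho\subseteq\mathbb F$ with $|V_\rho|\le q^\sigma K$,
$$\Pr_{\rho,i}[z_{\mu(\rho,i)}\in V_\rho]\le q^{-\sigma}.$$

*Proof.* We first linearize the formula in the manner of [3]. For each clause $C$, take variables $z_{C,1},\dots,z_{C,7}$, one for each of its satisfying assignments, and require their sum to be 1. For each Boolean variable $x$, take a variable $z_x$. Whenever $x$ occurs in $C$, require $z_x$ to be the sum of those $z_{C,a}$ whose assignment makes $x$ true.

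In a solution, between one and seven of the variables $z_{C,a}$ of a clause are nonzero. Call $C$ *mixed* if at least two are. The truth assignment that makes $x$ true exactly when $z_x=1$ satisfies every clause that is not mixed. For a far formula, every solution therefore has at least $\beta M$ mixed clauses.

Let $k=\lfloor(\log q)/8\rfloor$ and $K=9^k\le q^{0.4}$. An index $i\in I$ consists of a tuple $(C_1,\dots,C_k)$ of clauses from Fact 2, together with permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,9\}$. Define
$$f_i(T)=\sum_{l=1}^k\sum_{a=1}^7z_{C_l,a}\,T^{9(l-1)+\pi_l(a)}.$$
For each $(\rho,i)$, add a new variable and the equation $z_{\mu(\rho,i)}=f_i(\rho)$.

To bring the equations into the stated form, add a variable $z_o$ with $z_o+z_o-z_o=0$. Compute each linear form that occurs by repeated addition, starting from $z_o$, with a new variable for every partial sum. A term needs fewer than $q$ additions. The requirement that a computed sum $z_a$ equal a constant is written as $z_a+z_o-z_o=\text{constant}$. The resulting system has size $(Mq)^{O(1)}$, and its solutions correspond bijectively to the original ones.

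A satisfying truth assignment gives a solution in which exactly one $z_{C,a}$ of each clause is 1 and the others are 0. Every $f_i$ is then one of the $9^k$ polynomials $\sum_lT^{9(l-1)+a_l}$ with $1\le a_l\le9$. This proves part 1.

For part 2, fix a solution and a tuple with at least $\beta k/2$ mixed entries. Choose the permutations at random. The nonzero coefficients in the $l$th block of $f_i$ occupy a random subset of nine positions, whose size is fixed and lies between 1 and 7. There are at least 9 such subsets, and at least 36 if $C_l$ is mixed. Two independent choices of the permutations thus give the same polynomial with probability at most $9^{-k}2^{-\beta k}$. Two different polynomials agree at a random $\rho$ with probability at most $9k/q$.

Let $\chi_\rho$ be the probability that two independent choices give the same value at $\rho$. We have shown that the mean of $\chi_\rho$ is at most $2^{-\beta k}/K+9k/q$. By the Cauchy–Schwarz inequality, $f_i(\rho)\in V_\rho$ has probability at most $\sqrt{|V_\rho|\chi_\rho}$ for each $\rho$. Averaging over $\rho$, and using Fact 2 for the other tuples, we get
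$$\Pr_{\rho,i}[f_i(\rho)\in V_\rho]\le2^{1-\kappa k}+\sqrt{q^\sigma\,(2^{-\beta k}+9kK/q)}.$$
With $\sigma=\min(\beta,\kappa)/32$, the right side is $O(q^{-3\sigma/2})$, which is at most $q^{-\sigma}$ for large $q$. □

## 5. Reading a polynomial from short lists

We now build a list system, called a *reader*, in which one coordinate of each test is the value of a low-degree polynomial at a prescribed point. Throughout this section, $\Delta\ge32$ is an integer and $q\ge\Delta^{80\lambda}$.

For $X=(X_1,\dots,X_m)$, let $\Lambda_d$ be the space of Laurent polynomials
$$R(X,T)=\sum_{l=-d}^{d+1}R_l(X)T^l,\qquad\deg R_l\le d.$$
The number of variables will be clear from the context. The notation $R_0$ always means the coefficient of $T^0$. The polynomial $T^dR$ has degree at most $3d+1$. So for $d\le\Delta$, two distinct members of $\Lambda_d$ agree on at most a fraction
$$(3d+1)/(q-1)\le\Delta^2/q\tag{1}$$
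of $\mathbb F^m\times\mathbb F^*$.

The next lemma handles one level of the reader.

**Lemma 5.** Let $m\ge1$ and $1\le d\le\Delta$. Let a set $L(p,t)\subseteq\mathbb F$ of at most $\Delta$ elements be given for each $(p,t)\in\mathbb F^m\times\mathbb F^*$. Then there is a set $\mathcal R\subseteq\Lambda_d$ with $|\mathcal R|\le\Delta^{38}$ that has the following property.

Take any $\gamma\in\mathbb F^m$, any $y\in\mathbb F$, and any univariate polynomials $P_{u,v}$ of degree at most $d$, indexed by $u,v\in\mathbb F^m$. Choose $u,v\in\mathbb F^m$ and $t\in\mathbb F^*$ at random, and put $p=\gamma+tu+t^2v$. With probability at least $1-\Delta^{-34}$, either $y+tP_{u,v}(t)\notin L(p,t)$, or some $R\in\mathcal R$ satisfies
$$R(p,t)=y+tP_{u,v}(t)\qquad\text{and}\qquad R_0(\gamma)=y.\tag{2}$$

*Proof.* By enlarging the sets, we may assume that $L(p,t)=\{f_1(p,t),\dots,f_\Delta(p,t)\}$. Put $\varepsilon=\Delta^{-36}$. Let $\mathcal R$ consist of those $R\in\Lambda_d$ for which $R(p,t)\in L(p,t)$ on at least a fraction $\varepsilon/8$ of the pairs $(p,t)$.

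Suppose that $\mathcal R$ contains $s=16\Delta^{37}$ distinct members. Count the triples $(p,t,a)$ with $a\in L(p,t)$ that lie on their graphs, and divide by the number of pairs $(p,t)$. Inclusion-exclusion and (1) give
$$\Delta\ge s\varepsilon/8-s^2\Delta^2/q\ge2\Delta-1,$$
which is false. Hence $|\mathcal R|\le\Delta^{38}$.

Now fix $\gamma$, $y$, the polynomials $P_{u,v}$ and an index $i\le\Delta$. Define $g$ on $\mathbb F^{m+1}$ by $g(x,0)=0$ and
$$g(x,t)=\frac{f_i(\gamma+tx,t)-y}{t}\qquad(t\ne0).$$
Then $y+tP_{u,v}(t)=f_i(p,t)$ is equivalent to
$$P_{u,v}(t)=g(u+tv,t).\tag{3}$$
Let $\mathcal Q$ be the set of polynomials of degree at most $d$ that agree with $g$ on at least a fraction $\varepsilon/4$ of $\mathbb F^{m+1}$. Let $Y$ be the set of points where $g$ agrees with some member of $\mathcal Q$.

For $Q\in\mathcal Q$, put
$$R(X,T)=y+T\,Q\bigl((X-\gamma)/T,\;T\bigr)\in\Lambda_d.$$
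Since $R(\gamma,T)=y+TQ(0,T)$, we have $R_0(\gamma)=y$. The map $(x,t)\mapsto(\gamma+tx,t)$ permutes $\mathbb F^m\times\mathbb F^*$, and it sends points where $Q=g$ to points where $R=f_i$. So $R$ agrees with $f_i$ on at least a fraction $\varepsilon/4-1/q\ge\varepsilon/8$, and $R\in\mathcal R$. Consequently, if (3) holds and $(u+tv,t)\in Y$, then (2) holds for some $R\in\mathcal R$.

We claim that (3) holds together with $(u+tv,t)\notin Y$ with probability at most $2\varepsilon$. Suppose otherwise. Let $g'(x,t)$ equal $t^{d+1}$ on $Y$ and $g(x,t)$ elsewhere. The lines on which the last coordinate is not constant form at least a fraction $1-1/q$ of all lines. Each is $\{(u+tv,t):t\in\mathbb F\}$ for exactly one pair $(u,v)$. Put $P_{u,v}$ on that line, and put zero on the remaining lines. Then $g'$ passes the test of Fact 3 with probability at least $2\varepsilon(1-1/q)^2\ge\varepsilon$.

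Hence some $Q$ of degree at most $d$ agrees with $g'$ on at least a fraction $\varepsilon/2$ of the points. It agrees with $t^{d+1}$ on at most a fraction $(d+1)/q\le\varepsilon/4$. So the points outside $Y$ where $Q=g$ form at least a fraction $\varepsilon/4$ of the space. But then $Q\in\mathcal Q$, and these points lie in $Y$. This contradiction proves the claim.

Summing over $i$ bounds the probability of failure by $2\varepsilon\Delta\le\Delta^{-34}$. □

**Definition.** Let $\Xi$ be a nonempty finite set, let $\gamma:\Xi\to\mathbb F^m$, and let $D\ge1$. Put
$$b_j=2^{\,2+2^{D-j}}\quad(1\le j\le D),\qquad\text{so that } b_D=8\ \text{ and }\ b_{j+1}^2=4b_j\ \ (j<D).$$
The *reader of depth $D$ for $\gamma$* is the following list system. Its tests are all the sequences
$$(\xi,\ u_0,v_0,t_0,\ u_1,v_1,t_1,\ \dots,\ u_D,v_D,t_D)$$
with $\xi\in\Xi$, $u_0,v_0\in\mathbb F^m$, $u_j,v_j\in\mathbb F^2$ for $j\ge1$, and $t_j\in\mathbb F^*$. We also write $t_{-1}$ for $\xi$. Let $\nu_j$ be the part of the sequence before $t_{j-1}$. Thus $\nu_0$ is empty and $\nu_{j+1}=(\nu_j,t_{j-1},u_j,v_j)$. Put
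$$\gamma_0=\gamma(\xi),\qquad\gamma_j=(t_{j-1},\,t_{j-1}^{\,b_j})\quad(j\ge1),\qquad p_j=\gamma_j+t_ju_j+t_j^2v_j.$$
The vector of a test has the $D+33$ coordinates $y_0,\dots,y_D,a_0,\dots,a_{31}$. We abbreviate $\sum_la_lt_D^l$ to $y_{D+1}$. There are $2D+34$ classes, all of capacity 1:

| One class for each | Cell | Value written |
|---|---|---|
| $0\le j\le D$ | $(\nu_j,t_{j-1})$ | $y_j$ |
| $0\le j\le D$ | $(\nu_j,p_j,t_j)$ | $y_j+t_jy_{j+1}$ |
| $0\le l\le31$ | $\nu_{D+1}$ | $a_l$ |

Each value is a nonzero linear form determined by the cell. For a random test, the pair $\zeta_j=(p_j,t_j)$ is uniform and independent of all entries before $u_j$. In particular, the cell of a random test is uniform within each class, as the definition of a list system requires.

In any list system, call a test *short* under an assignment if every cell in which it writes has a list of size at most $\Delta$ times the capacity of its class.

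**Lemma 6.** Suppose that $d=b_1^4\le\Delta$. The reader has the following properties.

1. For every polynomial $F$ on $\mathbb F^m$ of degree at most $b_1^2/2$, there is an assignment in which every list has one element and every test satisfies $y_0=F(\gamma(\xi))$ and $y_0+t_0y_1=F(p_0)$.
2. For every assignment there is a set $\mathcal R\subseteq\Lambda_d$ with $|\mathcal R|\le\Delta^{38}$ such that, apart from at most a fraction $(2D+1)/\Delta$ of all tests, every short test has an $R\in\mathcal R$ with
$$R(p_0,t_0)=y_0+t_0y_1\qquad\text{and}\qquad R_0(\gamma(\xi))=y_0.$$

*Proof.* For part 1, start from $F_0=F$. Given $F_j$, define $y_j=F_j(\gamma_j)$, and define a univariate polynomial $P_{j+1}$ by
$$F_j(\gamma_j+Tu_j+T^2v_j)=y_j+TP_{j+1}(T).$$
We have $\deg P_1<b_1^2$. If $1\le j\le D$ and $\deg P_j<b_j^2$, let $F_j$ be the bivariate polynomial of degree less than $b_j$ in each variable with $F_j(T,T^{b_j})=P_j(T)$. It is obtained by writing the exponents in base $b_j$. Then $\deg P_{j+1}<4b_j$, which is $b_{j+1}^2$ for $j<D$ and 32 for $j=D$. Let $a_0,\dots,a_{31}$ be the coefficients of $P_{D+1}$.

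The polynomials $P_j$ and $F_j$ depend only on $\nu_j$, and $y_{j+1}=P_{j+1}(t_j)$. The values written are therefore $F_j(\gamma_j)$, $F_j(p_j)$ and the coefficients of $P_{D+1}$. Each is determined by its cell.

For part 2, replace every list of more than $\Delta$ elements by the empty set. The values written by short tests remain in their lists. Put $d_j=b_j^4$ for $1\le j\le D$, and $d_{D+1}=31$. All these numbers are at most $\Delta$, and
$$b_jd_{j+1}\le d_j\qquad(1\le j\le D).\tag{4}$$
Indeed, for $j<D$ the left side is $16b_j^3$ and $b_j\ge16$, while for $j=D$ it is 248. Let $\zeta_{D+1}$ be empty. We prove the following by downward induction on $j$.

**Claim 1.** For $1\le j\le D+1$ there are sets $\mathcal P_j(\nu_j,\zeta_j)$, each of at most $\Delta^{32}$ univariate polynomials of degree at most $d_j$, with this property. Outside an event of probability at most $2(D+1-j)/\Delta$, every short test has $y_j=P(t_{j-1})$ for some $P\in\mathcal P_j(\nu_j,\zeta_j)$.

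For $j=D+1$, take the polynomials whose 32 coefficients lie in the respective lists of the cells $\nu_{D+1}$.

Let $0\le j\le D$, and assume the claim for $j+1$. For each $\nu_j$, apply Lemma 5 with degree $d_{j+1}$ to the lists of the cells $(\nu_j,p,t)$. Call the resulting set $\mathcal R(\nu_j)$.

Condition on $\nu_j$, $t_{j-1}$ and $\zeta_{j+1}$. This fixes $\gamma_j$ and leaves $(u_j,v_j,t_j)$ uniform. The set $\mathcal P_{j+1}(\nu_{j+1},\zeta_{j+1})$ now depends only on $(u_j,v_j)$. Arrange it as a sequence of length $\Delta^{32}$, padded with zero polynomials. Each position in the sequence gives a family $P_{u,v}$ as in Lemma 5. For a short test, $y_j$ is one of the at most $\Delta$ values in the list of $(\nu_j,t_{j-1})$, and $y_j+t_jy_{j+1}$ is in the list of $(\nu_j,\zeta_j)$.

A union bound over the positions and the values of $y_j$ adds an error of at most $\Delta^{32}\cdot\Delta\cdot\Delta^{-34}=1/\Delta$. Now average over the conditioning. Outside an event of probability at most $(2(D-j)+1)/\Delta$, every short test has an $R\in\mathcal R(\nu_j)$ with
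$$R(\zeta_j)=y_j+t_jy_{j+1}\qquad\text{and}\qquad R_0(\gamma_j)=y_j.\tag{5}$$

Suppose that $j\ge1$. If two distinct members of $\mathcal R(\nu_j)$ agree at $\zeta_j$, let $\mathcal P_j(\nu_j,\zeta_j)$ be empty. By (1), this happens with probability at most $\Delta^{78}/q\le1/\Delta$. Otherwise put
$$\mathcal P_j(\nu_j,\zeta_j)=\{R_0(T,T^{b_j}):R\in\mathcal R(\nu_j),\ R(\zeta_j)\in L(\nu_j,\zeta_j)\}.$$
This set has at most $\Delta$ members, and their degrees are at most $d_j$ by (4). Since $\gamma_j=(t_{j-1},t_{j-1}^{b_j})$, equation (5) proves Claim 1 for $j$.

Finally, (5) for $j=0$ is part 2 of the lemma. □

The bound on $|\mathcal P_j|$ does not grow from level to level, and the errors only add. This is why a field whose size is a fixed power of $\Delta$ suffices for all the levels.

## 6. Constructing the list system

In this section we combine six readers to verify the equations of Lemma 4.

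*Proof of Theorem 2.* All estimates are for sufficiently large $M$. Choose a prime $q$ with $\log q=\Theta(\log M/\log\log M)$, and apply Lemma 4. Fix a rational constant $\alpha$ with $0<\alpha<\sigma/(2400\lambda)$. Put $h=\lceil q^\alpha\rceil$ and $\Delta=h^{10}$. Then
$$q\ge q^\sigma\ge\Delta^{240\lambda}.\tag{6}$$

Let $m$ be the least positive integer such that $h^m$ is at least the number of variables and the number of equations. Let $D$ be the least depth for which $b_1\ge2mh$. Both $m$ and $D$ are $O(\log\log M)$. By minimality, $b_1\le(2mh)^2$. With $d=b_1^4$ we therefore have
$$mhd\le(2mh)^9\le\Delta.\tag{7}$$

Let $H=\{0,\dots,h-1\}$, and let $Z$ be as in Fact 4. Name the variables by distinct points of $H^m$. Index the equations by all the points of $H^m$, with repetitions if necessary. By interpolation there are polynomial maps $A_1,A_2,A_3:\mathbb F^m\to\mathbb F^m$ and a polynomial $C$, all of degree at most $mh$, such that the equation with index $x\in H^m$ is
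$$z_{A_1(x)}+z_{A_2(x)}-z_{A_3(x)}=C(x).$$
Let $\Xi=\mathbb F^m\times\mathbb F\times I$. For $\xi=(x,\rho,i)$, define six points of $\mathbb F^{2m}$:
$$\gamma^k(\xi)=(A_k(x),0)\quad(k=1,2,3),\qquad\gamma^4(\xi)=(x,0),$$
$$\gamma^5(\xi)=(x,Z(x_1),\dots,Z(x_m)),\qquad\gamma^6(\xi)=(\mu(\rho,i),0).$$
Here and below, the superscripts $1,\dots,6$ are indices. For a polynomial $F$ on $\mathbb F^{2m}$, put
$$\Phi_F(x)=F(\gamma^1(\xi))+F(\gamma^2(\xi))-F(\gamma^3(\xi))+F(\gamma^4(\xi))-F(\gamma^5(\xi))-C(x).$$
This is a polynomial in $x$ alone. If $\deg F\le d$, then $\deg\Phi_F\le\Delta$ by (7). The points $\gamma^4$ and $\gamma^5$ implement the vanishing test of Ben-Sasson and Sudan [8], with its auxiliary polynomials bundled into one as in Amireddy et al. [2].

Take readers of depth $D$ for $\gamma^1,\dots,\gamma^6$. A test of the combined system is a sequence
$$(\xi,\ p_0,v_0,t_0,\ u_1,v_1,t_1,\ \dots,\ u_D,v_D,t_D),$$
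where $p_0\in\mathbb F^{2m}$ and the other entries range as in a reader. In reader $k$, it acts as the test with
$$u_0=(p_0-\gamma^k(\xi))/t_0-t_0v_0.$$
For each $k$, this is a bijection onto the tests of reader $k$. All six readers see the same pair $(p_0,t_0)$. Each reader keeps its own classes and its own coordinates, which we mark with the superscript $k$. We add seven classes:

| Class | Cell | Value written | Capacity |
|---|---|---|---|
| (a), for each $k\le5$ | $t_0$ | $(y_0^k+t_0y_1^k)-(y_0^6+t_0y_1^6)$ | 1 |
| (b) | a single cell | $y_0^1+y_0^2-y_0^3+y_0^4-y_0^5-C(x)$ | 1 |
| (c) | $\rho$ | $y_0^6$ | $K$ |

Again the cell of a random test is uniform in each class, and it determines a nonzero linear part. We have $r=6(D+33)$, $J=6(2D+34)+7$ and $|\Omega|\le|I|\,q^{5m+5D+2}$. Since $q^{O(\log\log M)}=M^{O(1)}$, the system has polynomial size and can be written down in polynomial time.

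Suppose that the formula is satisfiable. Take the solution from part 1 of Lemma 4, and extend it to a polynomial $F^\circ$ on $\mathbb F^m$ of degree at most $mh$. The polynomial
$$E(X)=F^\circ(A_1(X))+F^\circ(A_2(X))-F^\circ(A_3(X))-C(X)$$
has degree at most $(mh)^2$ and vanishes on $H^m$. Write $E=\sum_lZ(X_l)G_l(X)$ as in Fact 4, and put
$$F(X,W)=F^\circ(X)+\sum_{l=1}^mW_lG_l(X).$$
Then $\Phi_F=0$ and $\deg F\le(mh)^2\le b_1^2/2$. Use part 1 of Lemma 6 with this $F$ in all six readers. Their lists are singletons. Only zero is written in classes (a) and (b). The value written in class (c) is $z_{\mu(\rho,i)}$, so each list there has at most $K$ elements. The cost is at most $J$.

Conversely, suppose that the formula is far and that some assignment has cost at most $\Delta/2$. By Markov's inequality and a union bound over the classes, a random test fails to be short with probability at most the cost divided by $\Delta$. So at least half of the tests are short. We shall contradict this.

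Part 2 of Lemma 6 gives sets $\mathcal R^1,\dots,\mathcal R^6\subseteq\Lambda_d$. Say that a tuple $(R^1,\dots,R^6)\in\mathcal R^1\times\dots\times\mathcal R^6$ *explains* a test if, for every $k$,
$$R^k(p_0,t_0)=y_0^k+t_0y_1^k\qquad\text{and}\qquad R_0^k(\gamma^k(\xi))=y_0^k.$$
The probability that a test is short and explained by no tuple is at most $6(2D+1)/\Delta$. Call a tuple *aligned* if each $R^k-R^6$ is a Laurent polynomial in $T$ alone.

**Claim 2.** The probability that a test is short and is explained by some tuple that is not aligned is at most $5/\Delta$.

*Proof.* Fix $k\le5$, and fix $R^k$ and $R^6$ whose difference involves a variable other than $T$. Some nonconstant monomial in those variables has as its coefficient a nonzero Laurent polynomial in $T$. That coefficient has at most $2d+1$ roots in $\mathbb F^*$. For every other $t_0$, the difference $(R^k-R^6)(\cdot,t_0)$ is a nonconstant polynomial of degree at most $d$.

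A short test explained by a tuple with these two entries has $(R^k-R^6)(p_0,t_0)$ in a list of class (a). That list depends only on $k$ and $t_0$, and has at most $\Delta$ elements. By Fact 4, this has probability at most
$$(2d+1)/(q-1)+\Delta d/q\le2\Delta^2/q.$$
Summing over the at most $5\Delta^{76}$ choices of $k$, $R^k$ and $R^6$, and using (6), proves the claim. □

**Claim 3.** For a fixed aligned tuple, the probability that a test is short and is explained by that tuple is at most $\Delta^{-229}$.

*Proof.* Put $F=R_0^6$. Each $R_0^k$ differs from $F$ by a constant. So an explained test writes $\Phi_F(x)+c'$ in class (b), where $c'$ depends only on the tuple. It writes $F(\mu(\rho,i),0)$ in class (c).

Suppose that $\Phi_F$ is not constant. For a short explained test, $\Phi_F(x)+c'$ lies in one fixed list of at most $\Delta$ elements. Since $\deg\Phi_F\le\Delta$, this has probability at most $\Delta^2/q$.

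Suppose that $\Phi_F$ is a constant $c''$. For $x\in H^m$ the points $\gamma^4(\xi)$ and $\gamma^5(\xi)$ coincide, and so
$$F(A_1(x),0)+F(A_2(x),0)-F(A_3(x),0)=C(x)+c''.$$
Hence $z_a=F(a,0)-c''$ solves all the equations. Let $V_\rho=L(\rho)-c''$ if the list $L(\rho)$ of class (c) has at most $\Delta K$ elements, and let $V_\rho$ be empty otherwise. Then $|V_\rho|\le q^\sigma K$, and a short explained test has $z_{\mu(\rho,i)}\in V_\rho$. By part 2 of Lemma 4, this has probability at most $q^{-\sigma}$.

Both bounds are at most $\Delta^{-229}$ by (6). □

There are at most $\Delta^{228}$ tuples. Altogether, a random test is short with probability at most
$$\frac{6(2D+1)+5+1}{\Delta}<\frac12,$$
a contradiction. So every assignment has cost greater than $\Delta/2\ge q^{10\alpha}/2$. This is at least $M^{\delta/\log\log M}$ for a constant $\delta>0$. □

## 7. Approximabilities of related problems

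The same reduction applies to two other problems. The first is minimum soapy union [16], which asks for $\tau(\mathcal A)$ when $\mathcal A$ is a family of sets of integers.

**Theorem 3.** For some constant $c>0$, minimum soapy union is NP-hard to approximate within $n^{c/\log\log n}$, where $n$ is the length of the instance with all integers written in unary.

*Proof.* Stop the reduction of Theorem 1 after Lemma 2. The family $\mathcal A$ has unary length $M^{O(1)}$ and satisfies
$$2^{-r-3}w\cdot cost\le\tau(\mathcal A)\le2^{r+3}w\cdot cost.$$
The gap of Theorem 2 is thus preserved up to a factor $(\log M)^{O(1)}$, and the calculation in the proof of Theorem 1 applies. □

In particular, unless P = NP, there is no constant-factor approximation even in pseudo-polynomial time. This answers the first open question of [16].

The second is the smallest supertree problem considered in [15]. Given edge-colored trees, it asks for a tree with the fewest edges that contains each of them as a subgraph.

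**Theorem 4.** For some constant $c>0$, the smallest supertree problem is NP-hard to approximate within $n^{c/\log\log n}$, where $n$ is the total number of edges of the given trees. This holds even if there are three colors and no given tree has two adjacent edges of the same color.

*Proof.* In the reduction of Theorem 1, output the combs of the sets $A_i$ instead of their strings. Adjacent edges of a comb have different colors, and the combs have $M^{O(1)}$ edges in total. Every supertree of the combs realizes $S$. By Lemma 3, the smallest one has between $N\tau(\mathcal A)$ and $6N\tau(\mathcal A)$ edges. These are the bounds used in the proof of Theorem 1. □

The number of colors in Theorem 1 cannot be lowered unless P = NP, by the linear-time algorithm of [15] for two colors. We leave open whether the factor can be raised to $n^\varepsilon$ for a fixed $\varepsilon>0$.
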